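# How Much of a Coupled Geometry Can Be Computed?

Claude

*Autonomous unpublished manuscript*

**Abstract** A data matrix or tensor compresses well in a tensor Haar-like basis once its axes have been organized into suitable partition trees. Suppose that trees giving mixed smoothness α exist but are unknown. We ask how much of this smoothness can be recovered efficiently, and show that the answer is one half, for every order d ≥ 2. A randomized iteration that couples the axes attains smoothness α/2 in polynomial time, up to logarithmic factors. Attaining any larger exponent is NP-hard. Methods that organize each axis from the inner products of its slices can guarantee α/d and no more. We also show that the best polynomial-time approximation ratio for the minimal ℓ₁ entropy of an n × n matrix is $n^{1/2+o(1)}$, unless P = NP.

**Key words:** Data tensors, Partition trees, Tensor Haar basis, Mixed smoothness, Stochastic localization, Hardness of approximation

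## 1 Introduction

> Far better an approximate answer to the right question, which is often vague, than an exact answer to the wrong question, which can always be made precise. - J. W. Tukey [19]

Tensor Haar expansions approximate a function of mixed smoothness at a rate that depends on the number of variables only through logarithms [18]. Coifman and Gavish [5] carried this phenomenon over to databases, whose axes come with no geometry. They place a partition tree on each axis, rebuild each tree in turn with the help of the others, and judge the outcome by the $\ell_p$ entropy of the tensor Haar-like coefficients.

Once the trees are given, much is known about sampling, denoising and sparse representation [1, 8, 13]. Finding the trees is less well understood. The iteration has been refined and extended to three axes [15, 16], but guarantees that it reaches a smooth organization are lacking, as noted in [15]. The closest guarantees concern a single scale, where clustering the axes separately is already optimal up to a factor depending on the order [12].

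We ask the following question. *If a database has mixed smoothness α in some unknown geometry, what smoothness can it be given in polynomial time, and must the axes be coupled to achieve it?* If the attainable exponent decayed with the order d, the search for a geometry would bring back the curse of dimensionality that the tensor basis removes. We find that this happens when the axes are treated separately, and that coupling prevents it.

### 1.1 Outline

In §2 we compare three measures of fit between a tensor and a geometry. In §3 we attain α/d by organizing each axis separately, using ball removal and nesting in the manner of [14, 17]. An example in §4 shows that such methods can do no better.

The main result, in §5, attains α/2 for every d. We relax each tree to an invertible operator and move these operators by small multiplicative steps, as in tensor scaling and geodesically convex optimization [4, 20]. The new ingredient is a way to round an operator back to a tree. It uses Eldan's stochastic localization [7], in the Gaussian channel form of [6]. The factor 1/2 arises much as the factor 2 does in scheduling and submodular ordering [10, 11], with subspaces in place of sets of jobs.

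In §6 we derive the matching hardness from a coloring theorem of Guruswami and Lee [9]. The staircase pattern used there is reminiscent of [2].

### 1.2 An example

Let M be mixed 1/2-Hölder in unknown balanced trees. In those trees its ℓ₁ entropy is bounded, up to logarithms. The table shows the smallest q for which the $\ell_q$ entropy can be kept bounded in this sense.

| Source of the trees | Smoothness | q |
|---|---|---|
| The hidden geometry | 1/2 | 1 |
| Gram matrices of slices | 1/(2d) | 2d/(d+1) |
| Polynomial time, assuming NP ⊄ BPP | 1/4 | 4/3 |

The middle row gives the Bohnenblust–Hille exponent [3], which for d = 2 is Littlewood's 4/3. Coupling makes the exponent for matrices available in every order.

## 2 Measuring the fit between a tensor and a geometry

Let $M:X_1\times\dots\times X_d\to\mathbb R$ be nonzero, where each axis has at most n points. We may take n large. Sets carry normalized counting measure $|\cdot|$, and $\|\cdot\|$ denotes the Euclidean, $L_2$ or operator norm. Logarithms are natural.

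A *partition tree* splits an axis recursively into *folders*, down to singletons. Each split has between 2 and b parts, with b fixed. The tree is *balanced* if the ratios of measures of subfolders to their parents lie in a fixed compact subinterval of (0,1). A *halving tree* lists the points in some order and splits each folder into two intervals whose sizes differ by at most one. Such a tree is balanced.

A *Haar-like basis* consists of the constant function, attached to the root, and, for each folder, an orthonormal basis of the mean-zero functions that are supported on it and constant on its subfolders. A *geometry* $T=(T_1,\dots,T_d)$ is a tree and a Haar-like basis on each axis. Each function ψ of the tensor basis is attached to a product of folders $R(\psi)$.

An *ordered tree* is a binary tree whose splits are listed in sequence, parents before children. Put $\psi_1=1$, and let $\psi_k$ be the Haar function of split number k−1. Thus $\psi_1,\dots,\psi_k$ span the functions constant on the cells of a partition into k folders. For an ordered tree T, define $D_T\psi_k=k\psi_k$.

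**Definition 1.** The entropy, the mixed Hölder norm and, for ordered trees, the mixed Sobolev norm are

$$e_q(M,T)=\sum_\psi|\langle M,\psi\rangle|^q,\qquad [M]_{\alpha,T}=\max_\psi\frac{|\langle M,\psi\rangle|}{|R(\psi)|^{\alpha+1/2}},$$

$$\|M\|_{\alpha,T}=\|(D_{T_1}^\alpha\otimes\dots\otimes D_{T_d}^\alpha)M\|.$$

The first two are the quantities in Theorems 1 and 2 of [5]. The third measures compression directly. At most $K(1+\log K)^{d-1}$ coefficients have $k_1\cdots k_d\le K$, and retaining these leaves an $L_2$ error of at most $K^{-\alpha}\|M\|_{\alpha,T}$.

We write $A\lesssim B$ for $A\le C(\log n)^CB$, where C depends only on d, b, the exponents and the balance constants.

**Lemma 1.** *Let γ > 0 and 1/q = 1/2 + γ.*

1. *For ordered trees T, $e_q(M,T)^{1/q}\lesssim\|M\|_{\gamma,T}$.*
2. *For balanced trees T, there are ordered trees T′ with $\|M\|_{\gamma,T'}\lesssim[M]_{\gamma,T}$.*
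3. *For any geometry T, there are halving trees T′, computable from T alone, with $e_q(M,T')\lesssim e_q(M,T)$.*

*Proof.* Part (1) is Hölder's inequality together with $\sum(k_1\cdots k_d)^{-1}\le(1+\log n)^d$.

For (2), list the folders of each tree by decreasing measure, and replace each split by consecutive binary splits. This preserves the span of the functions attached to each original folder. Let $I_k$ be the original folder of $\psi_k$. The depth is O(log n), so $k|I_k|\le\sum_j|I_j|\le C\log n$. Hence, summing over the original basis,

$$\|M\|_{\gamma,T'}^2\lesssim\sum_\psi|R(\psi)|^{-2\gamma}\langle M,\psi\rangle^2\le[M]_{\gamma,T}^2\sum_\psi|R(\psi)|\lesssim[M]_{\gamma,T}^2.$$

For (3), take the halving trees of the depth-first orders. In this order a Haar-like function of $T_s$ has at most b+1 jumps. It therefore involves at most $m=1+(b+1)\lceil\log_2n\rceil$ Haar functions of $T'_s$. The change of tensor basis is thus orthogonal, with at most $m^d$ nonzero entries in each column. Its norm on $\ell_q$ is at most $m^{d\gamma}$, by the q-triangle inequality for q ≤ 1 and by Riesz–Thorin interpolation for 1 < q < 2. □

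## 3 Organizing one axis at a time

Seen from one axis X, a tensor is a function $F:X\to\mathbb R^m$ whose values are the slices, scaled so that Euclidean and $L_2$ norms agree. Operators on $L_2(X)$ act on each component of F.

### 3.1 A tree or an obstruction

**Definition 2.** Let $E\subset X$ be nonempty, t > 0 and $r=t/\sqrt{|E|}$. We call E *(k,t)-scattered* if for every $z\in E$,

$$|\{x\in E:\|F(x)-F(z)\|\le r\}|<|E|/k.$$

In that case any closed ball of radius r/2 in $\mathbb R^m$ contains F(x) for less than a fraction 1/k of the points $x\in E$.

**Lemma 2.**

1. *If a (k,t)-scattered set exists, then $\|F-G\|\ge t/\sqrt8$ for every G taking at most k/2 values.*
2. *Fix γ > 0. Given Γ > 0, one can find in polynomial time either a $(k,\Gamma k^{-\gamma})$-scattered set with $32\le k\le n$, or an ordered tree with*
$$\|D_T^\gamma F\|\le C_\gamma(\Gamma+\|F\|)(\log n)^{\gamma+1}.$$

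*Proof.* In (1), $\|F(x)-G(x)\|>r/2$ on at least half of E. Hence $\|F-G\|^2\ge|E|r^2/8=t^2/8$.

For (2), fix an integer κ ≥ 32 with $\kappa^\gamma\ge4$, and let $J=\lfloor\log_\kappa n\rfloor$. For each $1\le j\le J$, put $k=\kappa^j$ and $t=\Gamma k^{-\gamma}$, and start from E = X. If E is scattered, return it. Otherwise choose z violating Definition 2, record F(z) as a center, and remove from E the points whose values are within $t/\sqrt{|E|}$ of it. Repeat until E is empty.

Each removal multiplies |E| by at most 1−1/k, so the set $\mathcal C_j$ of centers has at most $2\kappa^j\log n$ elements. A point removed when E has i elements contributes at most $t^2/i$ to $\|\operatorname{dist}(F,\mathcal C_j)\|^2$. Therefore

$$\|\operatorname{dist}(F,\mathcal C_j)\|\le c_j:=\Gamma\kappa^{-j\gamma}\sqrt{1+\log n}.$$

To nest these clusterings, put $F_{J+1}=F$, and let $F_j(x)$ be the point of $\mathcal C_j$ nearest to $F_{j+1}(x)$, with a fixed rule for ties. Then

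$$\|F-F_j\|\le2\|F-F_{j+1}\|+c_j.$$

Since $c_{j+1}\le c_j/4$, downward induction gives $\|F-F_j\|\le2c_j$.

The level sets of the $F_j$ form nested partitions with $m_j\le2\kappa^j\log n$ cells. Pass from {X} through these partitions to the singletons by binary splits, and put $m_{J+1}=n\le\kappa^{J+1}$. The coefficients of index greater than $m_j$ have energy at most $4c_j^2$, so

$$\|D_T^\gamma F\|^2\le m_1^{2\gamma}\|F\|^2+4\sum_{j=1}^Jm_{j+1}^{2\gamma}c_j^2.$$

This is the required bound. □

### 3.2 The uncoupled exponent

**Proposition 1.** *Let α > 0 and 1/p = 1/2 + α. One can build an ordered tree on each axis, in deterministic polynomial time and using only the Gram matrix of its slices, so that*

$$\|M\|_{\alpha/d,T}\lesssim\min_Se_p(M,S)^{1/p}.$$

*Proof.* Let A be the minimum, attained at S, and let F be M seen from axis s. Let $a_1\ge a_2\ge\dots$ be the norms of the vector coefficients of F in the basis of $S_s$. As p < 2, we have $\sum a_j^p\le A^p$. Hence $\|F\|\le A$ and

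$$\sum_{j>K}a_j^2\le a_{K+1}^{2-p}A^p\le A^2(K+1)^{-2\alpha}.$$

A sum of K Haar-like terms takes at most bK+1 values. By Lemma 2(1), a (k,t)-scattered set with k ≥ 32 must therefore have $t\le CAk^{-\alpha}$.

Run Lemma 2(2) with γ = α, doubling Γ from $\|F\|$ until a tree appears. This uses only inner products of slices, and gives $\|D_{T_s}^\alpha M\|\lesssim A$. Finally, $(k_1\cdots k_d)^{2\alpha/d}\le\frac1d\sum_sk_s^{2\alpha}$. □

## 4 Example: A tensor whose axes cannot be organized separately

Both of our lower bounds rest on the following observations.

**Lemma 3.**

1. *Partition N distinct points of $\mathbb Z^K$ into at most N/2 cells. Then some coordinate differs from its cell averages by at least 1/(4K) in mean square.*
2. *Let every axis have n points, with n a power of two, and let T consist of halving trees. If $P_s$ averages over the level of $T_s$ with m folders, then for 0 < q < 2,*
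$$e_q(M,T)\ge\Big\|\bigotimes_s(I-P_s)M\Big\|^2\left(\frac{m^{d/2}}{\|M\|_\infty}\right)^{2-q}.$$

*Proof.* In a cell of c points, the sum of squared distances to the mean is $\frac1c\sum_{\{u,u'\}}\|u-u'\|^2\ge(c-1)/2$. Summing over cells gives at least N/4, which proves (1).

In (2), the squared norm is the energy of the coefficients that are finer than the given level on every axis. Each of these is at most $\|M\|_\infty|R|^{1/2}\le\|M\|_\infty m^{-d/2}$ in absolute value. □

**Proposition 2.** *Let d ≥ 3, α, γ > 0 and 1/q = 1/2 + γ. Consider any deterministic rule, of any complexity, that chooses a geometry T from the d Gram matrices of slices. For arbitrarily large n, there are M and halving trees S with*

$$[M]_{\alpha,S}\lesssim n^\alpha,\qquad e_q(M,T)^{1/q}\gtrsim n^{d\gamma}.$$

Thus the rule loses a power of n whenever γ > α/d.

*Proof.* Let $L=2^\ell$. Each axis consists of the pairs $(z,x)\in\{\pm1\}^\ell\times\{\pm1\}^L$, so $n=L2^L$. Let $\chi_1,\dots,\chi_{L-1}$ be the nonconstant characters of z. Given indices $i_1,\dots,i_d$, put

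$$M=\prod_{s=1}^dx_{s,i_s}+\sum_{s=1}^d\sum_{j=1}^{L-1}x_{s,i_s+j}\,\chi_j(z_{s+1}),$$

with coordinates counted modulo L and axes modulo d.

The slice at (z,x) is a combination of distinct characters of the other variables. Its coefficients are $x_1,\dots,x_L$, the values $\chi_j(z)$, and (d−2)(L−1) ones. The Gram matrices, and hence T, are therefore independent of $i_1,\dots,i_d$.

By Lemma 1(3) we may take T to consist of halving trees. Let $P_s$ average over the level with $2^{L-1}$ folders. Applying Lemma 3(1) with z fixed, choose $i_s$ so that $\|(I-P_s)x_{s,i_s}\|^2\ge1/(4L^2)$. Each term of the double sum is constant along some axis, so $\bigotimes(I-P_s)$ annihilates it. As $\|M\|_\infty\le dL$, Lemma 3(2) gives the lower bound.

Let $S_s$ split by the bits of z, then by $x_{i_s}$, then by the other bits. Nonzero coefficients occur only when $|R|\ge\min(1/(nL),L^{-d})$, and each is at most $dL|R|^{1/2}$ in absolute value. This gives the upper bound. □

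## 5 Coupling the axes recovers half the smoothness

### 5.1 A recovery theorem

We count operations in real arithmetic, with exponentials, symmetric eigendecompositions and Gaussian samples available as standard routines. In this section C depends only on α.

**Theorem 1.** *Fix α > 0. There is a randomized algorithm, running in time polynomial in n, d and the number of entries of M, which with probability at least 2/3 returns ordered trees T such that*

$$\|M\|_{\alpha/2,T}\le\left(C(\log n)^{(\alpha+5)/2}\right)^d\min_S\|M\|_{\alpha,S}.$$

*The minimum is over all ordered trees.*

The three parts of Lemma 1 translate this into the terms of [5].

**Corollary 1.** *Suppose that $[M]_{\alpha,S}\le1$ for some unknown balanced trees S, and let 1/q = 1/2 + α/2. Then halving trees T with $e_q(M,T)\lesssim1$ can be found in randomized polynomial time.*

### 5.2 An iterative procedure

A *density* is a positive semidefinite operator of trace one. For an invertible operator W and an ordered tree S on the same axis, define

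$$\Lambda(W,S)=\tfrac12\log\left((W^{-1})^*D_S^{2\alpha}W^{-1}\right).$$

Thus $\|D_S^\alpha W^{-1}v\|=\|e^\Lambda v\|$, and Λ measures the discrepancy between the norm defined by W and the Sobolev norm of S. The proof uses three key inequalities.

*First key inequality.* Given W, F ≠ 0 and δ > 0, one can compute an ordered tree T and a density ρ, in time polynomial in the size of F, n and 1/δ, such that with probability at least 1−δ, for every S,

$$\log\frac{\|D_T^{\alpha/2}F\|}{\|WF\|}\le\operatorname{tr}\big(\rho\,\Lambda(W,S)\big)+\omega,\qquad\omega=\frac{\alpha+5}2\log\log n+C.\tag{1}$$

*Second key inequality.* Let $N_0=\|(\bigotimes W_s)M\|$ and $\tilde M=(\bigotimes W_s)M/N_0$. Define the density $\sigma_s$ by $\operatorname{tr}(\sigma_sA)=\langle\tilde M,A\tilde M\rangle$ for operators A acting on axis s. Then

$$\log\frac{\|M\|_{\alpha,S}}{N_0}\ge\sum_s\operatorname{tr}\big(\sigma_s\Lambda(W_s,S_s)\big).\tag{2}$$

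*Third key inequality.* Write Λ = Λ(W,S), and let $\|\cdot\|_{HS}$ be the Hilbert–Schmidt norm. Suppose that $\Delta\ge\max(1,\|\Lambda\|_{HS})$, that Z is symmetric with $\|Z\|_{HS}^2\le2$, and that $0\le\varepsilon\le\frac12$. Then

$$\|\Lambda(e^{\varepsilon Z}W,S)\|_{HS}^2\le\|\Lambda\|_{HS}^2-2\varepsilon\operatorname{tr}(Z\Lambda)+10\Delta\varepsilon^2.\tag{3}$$

**Algorithm 1.** Put $\Delta=1+\alpha\sqrt{dn}\log n$, $\varepsilon=1/(10d\Delta)$ and $W_1=\dots=W_d=I$. Perform $\lfloor10d\Delta^3\rfloor+1$ rounds of the following steps.

1. Compute $\sigma_1,\dots,\sigma_d$.
2. For s = 1, …, d, obtain $(T_s,\rho_s)$ from (1), with $W=W_s$ and
$$F=\big(D_{T_1}^{\alpha/2}\otimes\dots\otimes D_{T_{s-1}}^{\alpha/2}\otimes I\otimes W_{s+1}\otimes\dots\otimes W_d\big)M$$
seen from axis s.
3. Record T, and replace each $W_s$ by $e^{\varepsilon(\rho_s-\sigma_s)}W_s$.

Return the recorded geometry with the smallest $\|M\|_{\alpha/2,T}$.

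*Proof of Theorem 1.* Take δ inverse polynomial, so that all calls to (1) succeed with probability at least 2/3. Fix a minimizer S. Write $\Lambda_s=\Lambda(W_s,S_s)$ and $Z_s=\rho_s-\sigma_s$, and note that $\|Z_s\|_{HS}^2\le2$.

Within a round, the d ratios in (1) telescope to $\|M\|_{\alpha/2,T}/N_0$. Subtracting (2), we get

$$\log\frac{\|M\|_{\alpha/2,T}}{\|M\|_{\alpha,S}}\le d\omega+\sum_s\operatorname{tr}(Z_s\Lambda_s).$$

It suffices to find one round in which the last sum is at most 1.

The potential $\sum_s\|\Lambda_s\|_{HS}^2$ starts below $\Delta^2$, since initially $\Lambda_s=\alpha\log D_{S_s}$. While it is below $\Delta^2$, a round in which the sum exceeds 1 lowers it, by (3), by at least $2\varepsilon-10d\Delta\varepsilon^2=\varepsilon$. There are more than $\Delta^2/\varepsilon$ rounds, so this cannot happen in all of them. □

It remains to prove the key inequalities. The operators $\Lambda_s$ act on different variables and commute, so

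$$\|M\|_{\alpha,S}^2=N_0^2\,\langle\tilde M,e^{2\sum_s\Lambda_s}\tilde M\rangle.$$

Jensen's inequality now gives (2).

For (3), write $\Lambda(t)=\Lambda(e^{tZ}W,S)$, so that $e^{2\Lambda(t)}=e^{-tZ}e^{2\Lambda}e^{-tZ}$. Work in an eigenbasis of Λ(t), with eigenvalues $u_i$. The divided difference formula for the derivative of the logarithm gives

$$\Lambda'(t)_{ij}=-(u_i-u_j)\coth(u_i-u_j)\,Z_{ij},$$

where $x\coth x=1$ at x = 0. Hence $\varphi(t)=\|\Lambda(t)\|_{HS}^2$ satisfies $\varphi'=-2\operatorname{tr}(Z\Lambda(t))$. In particular $\sqrt\varphi$ is $\sqrt2$-Lipschitz, and stays below 2Δ for $0\le t\le\frac12$. Since $x\coth x\le1+|x|$,

$$\varphi''\le2(1+4\Delta)\|Z\|_{HS}^2\le20\Delta.$$

Taylor's formula gives (3).

### 5.3 A scattered set is rough in every tree

To prove (1), we turn a scattered set into a density that detects roughness in all trees at once. The idea is to locate a random point of the set by many weak measurements, which must reveal about log k units of information. A partition into $e^y$ folders accounts for at most y of these units. In any tree, therefore, the measurements lie at an average logarithmic index of at least about $\frac12\log k$.

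**Lemma 4.** *Suppose that $\|W^{-1}\|=\|WF\|=1$, and that a (k,t)-scattered set E is given, with $32\le k\le n$ and $t\ge n^{-\alpha/2}$. In polynomial time one can compute a density ρ such that, with probability at least 1−δ, for every S,*

$$\operatorname{tr}\big(\rho\,\Lambda(W,S)\big)\ge\log(tk^{\alpha/2})-\tfrac32\log\log n-C.$$

*Proof.* Since $\|F\|\le1$, Lemma 2(1) with G = 0 gives $t\le\sqrt8$. Set

$$\eta=\frac1{\log n}\le\frac1{10},\qquad\tau=\frac\eta{4n},\qquad r=\frac t{\sqrt{|E|}},\qquad\theta=\frac{\eta r^2}8.$$

Then $\eta n^{-\alpha}/8\le\theta\le n$. For $v\in L_2(X)$ write $f_v=W^{-1}v$. If $\|v\|=1$, then $|f_v|\le\sqrt n$ pointwise. Mutual information is denoted by $\mathcal I$.

**Step 1: one weak measurement.** If $|V|\le\sqrt n$ and G is an independent standard Gaussian, then

$$(1-\eta)\frac\tau2\operatorname{Var}V\le\mathcal I(V;\sqrt\tau V+G)\le\frac\tau2\operatorname{Var}V.\tag{4}$$

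To see this, center V. The information equals $\frac\tau2\operatorname{Var}V$ minus the relative entropy of $\sqrt\tau V+G$ with respect to G. That entropy is nonnegative and at most the χ² divergence $\mathbb Ee^{\tau VV'}-1$, where V′ is an independent copy of V. As $|\tau VV'|\le1$, the divergence is at most $\tau^2(\operatorname{Var}V)^2\le\frac\eta4\tau\operatorname{Var}V$.

**Step 2: the construction.** Let ξ be uniform on E. We choose unit vectors $v_1,v_2,\dots$ and consider the measurements

$$Y_i=\sqrt\tau f_{v_i}(\xi)+G_i,$$

with independent standard Gaussians $G_i$. Given $v_1,\dots,v_{i-1}$, define the symmetric operator $\Sigma_i$ by

$$\langle v,\Sigma_iv\rangle=\mathbb E\operatorname{Var}(f_v(\xi)\mid Y_{<i}).$$

Estimate it by simulating $(\xi,Y_{<i})$ repeatedly, computing the posterior of ξ by Bayes' rule, and averaging the posterior covariances. Under any probability on X, the variance of f is at most $n\|f\|^2$. Each sample, and hence the average, therefore has the form

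$$\hat\Sigma_i=(W^{-1})^*Q_iW^{-1},\qquad0\le Q_i\le nI.\tag{5}$$

By Chebyshev's inequality, polynomially many samples give $\|\hat\Sigma_i-\Sigma_i\|\le\eta\theta$, with any prescribed inverse polynomial probability of failure.

Let $w_i$ be the top eigenvalue of $\hat\Sigma_i$. If $w_i<\theta$, stop. Otherwise take $v_i$ to be a corresponding unit eigenvector and continue. Summing over the measurements made, put

$$h=\frac\tau2\sum_iw_i,\qquad\rho=\frac{\sum_iw_i\,v_iv_i^*}{\sum_iw_i}.$$

In the analysis we fix the outcome of the simulations, assume that all estimates are accurate, and take ξ and the $G_i$ independent of the simulations. Then $\langle v_i,\Sigma_iv_i\rangle\ge(1-\eta)w_i$ and $\|\Sigma_i\|\le(1+\eta)w_i$. The chain rule and (4) give, at every stage,

$$(1-2\eta)h\le\mathcal I(\xi;Y)\le(1+\eta)h.\tag{6}$$

Since $\mathcal I(\xi;Y)\le\log n$, we have $h\le2\log n$. There are thus at most $4\log n/(\tau\theta)$ measurements, a polynomial number. A union bound makes all estimates accurate with probability at least 1−δ. If this number is exceeded, or no measurement is made, the procedure returns an arbitrary density.

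**Step 3: the measurements are informative.** At termination, $\|\Sigma_i\|\le2\theta$. The components of F are $F_l=f_{WF_l}$, and $\sum_l\|WF_l\|^2=1$. Hence $\hat F=\mathbb E[F(\xi)\mid Y]$ satisfies

$$\mathbb E\|F(\xi)-\hat F\|^2\le2\theta=\eta r^2/4.$$

The event $\|F(\xi)-\hat F\|\le r/2$ has probability at least 1−η. Under the product of the laws of ξ and Y it has probability less than 1/k, because E is scattered. Data processing gives

$$\mathcal I(\xi;Y)\ge(1-\eta)\log k-\log2\ge\log k-2.$$

So at least one measurement was made, and by (6),

$$h\ge\log k-3.\tag{7}$$

**Step 4: comparison with a tree.** Fix S and write Λ = Λ(W,S). Put

$$u_0=\log\big(\eta\sqrt{\theta|E|}\big)=\log\big(\eta^{3/2}t/\sqrt8\big)\le0.$$

For y ≥ 0, let Π be the spectral projection of Λ on $(-\infty,u_0+\alpha y]$. Let P be the partition given by S with $\min(\lfloor e^y\rfloor,\#X)$ folders, and let P(ξ) be the folder containing ξ. We predict separately the two parts of

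$$f_{v_i}=f_{\Pi v_i}+f_{(I-\Pi)v_i}.$$

The first part satisfies $\|D_S^\alpha f_{\Pi v_i}\|\le e^{u_0+\alpha y}$, so it differs from its averages over P by at most $e^{u_0}$ in $L_2(X)$. Under the law of ξ, this error is at most $e^{u_0}/\sqrt{|E|}\le\eta\sqrt{w_i}$.

The second part can be predicted from $Y_{<i}$ with mean square error at most $(1+\eta)w_ia_i^2$, where $a_i=\|(I-\Pi)v_i\|\le1$. This is where the choice of the *top* eigenvector is used.

Adding the two predictors,

$$\mathbb E\operatorname{Var}\big(f_{v_i}(\xi)\mid P(\xi),Y_{<i}\big)\le w_i\big(\sqrt{1+\eta}\,a_i+\eta\big)^2\le w_i(a_i^2+4\eta).$$

The Shannon entropy of P(ξ) is at most y. By the chain rule and (4),

$$\mathcal I(\xi;Y)\le y+\mathcal I(\xi;Y\mid P(\xi))\le y+h\big(1-\operatorname{tr}(\rho\Pi)+4\eta\big).$$

Let U be a random variable with law $\mathbb P(U\in A)=\operatorname{tr}(\rho\mathbf 1_A(\Lambda))$, so that $\mathbb EU=\operatorname{tr}(\rho\Lambda)$. Comparing the last inequality with (6) gives

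$$\mathbb P(U\le u_0+\alpha y)\le y/h+6\eta\qquad(y\ge0).\tag{8}$$

**Step 5: integration.** Since $\eta h\le2$, (8) yields

$$\mathbb E(U-u_0)_+\ge\alpha\int_0^h\left(1-\frac yh-6\eta\right)dy\ge\frac{\alpha h}2-12\alpha.$$

For the lower tail, (5) gives $W^*v_i=Q_iW^{-1}v_i/w_i$, so $\|W^*v_i\|\le n/\theta$. Also,

$$e^{-2\Lambda}=WD_S^{-2\alpha}W^*\le WW^*.\tag{9}$$

Hence $\mathbb Ee^{-2U}\le(n/\theta)^2$. Combining this with $u_0\le0$ and with (8) at y = 0,

$$\mathbb E(u_0-U)_+\le\int_0^\infty\min\big(6\eta,(n/\theta)^2e^{-2y}\big)\,dy\le6\eta\log\frac n\theta+\frac12\le C.$$

Thus $\mathbb EU\ge u_0+\alpha h/2-C$, and (7) completes the proof. □

*Proof of (1).* Multiplying W by c > 0 lowers both sides by log c, and rescaling F changes neither. So assume $\|W^{-1}\|=\|WF\|=1$.

Run Lemma 2(2) with γ = α/2 and Γ = 1, 2, 4, … until it returns a tree. This takes O(log n) trials, since scattered sets have $t\le\sqrt8$. The tree satisfies

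$$\|D_T^{\alpha/2}F\|\le C\Gamma(\log n)^{\alpha/2+1}.$$

If Γ > 1, the preceding trial produced a scattered set with $tk^{\alpha/2}=\Gamma/2\ge1$, and Lemma 4 supplies ρ.

If Γ = 1, take a unit vector v with $\|W^*v\|=1$, which exists because the smallest singular value of W is 1. Put $\rho=vv^*$. Jensen's inequality and (9) give $\operatorname{tr}(\rho\Lambda)\ge0$. In both cases (1) follows. □

## 6 Recovering more than half is NP-hard

### 6.1 A hardness theorem

The next result assumes the strongest of our three conditions on the hidden trees, and rules out the weakest for the computed ones.

**Theorem 2.** *Fix d ≥ 2, α > 0, α/2 < γ ≤ α and 0 < δ < 2γ−α. Let 1/q = 1/2 + γ. Given a rational n × ⋯ × n tensor M of order d, it is NP-hard to distinguish the following cases.*

1. *There are halving trees S with $[M]_{\alpha,S}\le1$.*
2. *Every geometry T has $e_q(M,T)^{1/q}\ge n^{2\gamma-\alpha-\delta}$.*

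By Lemma 1, it follows that α/2 cannot be increased in Theorem 1 or Corollary 1, even at the cost of a small power of n, unless NP ⊆ BPP.

We use the main theorem of Guruswami and Lee [9]. *For fixed integers Q, k, c ≥ 2, it is NP-hard to distinguish Qk-uniform hypergraphs that have a k-coloring in which every edge contains each color at least Q−1 times, from those in which every c-coloring has a monochromatic edge.*

*Proof of Theorem 2.* Extending a matrix as a constant along further axes changes neither quantity, so let d = 2.

**The matrix.** Let k be a large fixed power of two and $K=k^2$. Apply the theorem above with Q = k and c = K+1. Write each edge as a tuple $e=(e_1,\dots,e_K)$, and repeat edges until their number is a large power of two.

A *type* is a pair (e,j) with $1\le j\le K$. Let N be the number of types. Rows and columns are both indexed by triples (e,j,u) with $u\in\{0,\dots,N-1\}^K$. Thus $n=N^{K+1}$ is a power of two and is polynomial in the size of the hypergraph. Define

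$$B\big((e,j,u),(e',j',u')\big)=\begin{cases}u_iu'_j&\text{if }e'_j=e_i,\\0&\text{if }e'_j\notin e.\end{cases}$$

The index j′ serves only to make B square. Note that $\|B\|_\infty\le N^2$.

**A nearly balanced coloring gives a smooth geometry.** Both trees first split by the binary digits of the type. The row tree then splits by the digits of the $u_i$, one coordinate at a time, in *increasing* order of the color of $e_i$. The column tree does the same in *decreasing* order of color.

We claim that the coefficient of a rectangle $R=I\times J$ vanishes when $|R|<N^{-(K+2k+1)}$. Since $|I|,|J|\ge1/n$, both folders have measure below $N^{-2k}$, and each lies within one type. On R, the matrix is therefore zero or equal to $u_iu'_j$, where the vertex $e_i=e'_j$ has some color g.

In the latter case, let a count the vertices of e with color at most g, and let a′ count those of e′ with color at least g. Every color occurs at least k−1 times in each edge, so

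$$a+a'\le2K-(k-g)(k-1)-(g-1)(k-1)=K+2k-1.$$

Hence $|I|<N^{-1-a}$ or $|J|<N^{-1-a'}$. In the first case $u_i$ is constant on I, and in the second $u'_j$ is constant on J. This proves the claim.

Every other coefficient is at most $N^2|R|^{1/2}$ in absolute value, so

$$[B]_{\alpha,S}\le N^{2+\alpha(K+2k+1)}.\tag{10}$$

**A large chromatic number makes every geometry rough.** First let T consist of halving trees. Take the level with $N^K/2$ folders on each axis, and refine these two partitions by type. Call a coordinate *unresolved* on a type if its mean square deviation from its cell averages, within that type, is at least 1/(4K). By Lemma 3(1), every row type and every column type has an unresolved coordinate.

Choose one, i(e,j), for each row type, and put

$$V_j=\{e_{i(e,j)}:e\text{ an edge}\}.$$

The complement of $V_j$ contains no edge. The K complements and $\bigcap_jV_j$ cover the vertices. Since every (K+1)-coloring has a monochromatic edge, $\bigcap_jV_j$ contains an edge e′.

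Let j be an unresolved coordinate of the column type (e′,1). As $e'_j\in V_j$, there is a row type (e,j) whose unresolved coordinate i = i(e,j) satisfies $e_i=e'_j$. On the block of these two types, which has measure $N^{-2}$, the matrix is the product $u_iu'_j$ of two unresolved coordinates.

Let $P_1,P_2$ average over the original partitions and $P'_1,P'_2$ over their refinements. The latter act within each type, so

$$\|(I-P_1)\otimes(I-P_2)B\|^2\ge\|(I-P_1')\otimes(I-P_2')B\|^2\ge(4KN)^{-2}.$$

Lemma 3(2) gives $e_q(B,T)\ge(4KN)^{-2}(N^{K-2}/2)^{2-q}$. By Lemma 1(3), every geometry therefore satisfies

$$e_q(B,T)^{1/q}\gtrsim N^{2\gamma(K-2)-2/q},\tag{11}$$

with a constant that may depend on k.

Finally, let $M=B/N^{\lceil2+\alpha(K+2k+1)\rceil}$. Then (10) gives case 1. The lower bound (11) becomes $N^{(2\gamma-\alpha)K-O(k)}=n^{2\gamma-\alpha-O(1/k)}$, up to logarithms. Taking k large, and then N large, gives case 2. □

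### 6.2 Minimizing the ℓ₁ entropy of a matrix

The iteration of [5] monitors the ℓ₁ entropy. We can now say how well its minimum can be approximated.

**Corollary 2.** *For n × n matrices, $\min_Te_1(M,T)$ can be approximated within a factor $\sqrt n(\log n)^{O(1)}$ in deterministic polynomial time. Approximating it within $n^{1/2-\delta}$ is NP-hard for every fixed 0 < δ < 1/2.*

*Proof.* Take the trees of Proposition 1 with p = 1. Since $k_1k_2\le n^2$,

$$e_1(M,T)\lesssim\|M\|_{1/2,T}\le\sqrt n\,\|M\|_{1/4,T}\lesssim\sqrt n\,\min_Se_1(M,S).$$

For hardness, apply Theorem 2 with α = γ = 1/2 and with δ/2 in place of δ. In case 1, the minimal entropy is $\lesssim1$ by Lemma 1. □

## 7 Conclusion

Our results on the cost of finding a coupled geometry can be summarized in three observations.

1. Half of the hidden mixed smoothness can be recovered in polynomial time, in every order. For fixed d, a database that is mixed α-Hölder in unknown balanced trees can be compressed to $L_2$ error ε with $\varepsilon^{-2/\alpha}$ coefficients, up to logarithms (§5).
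2. Recovering more than half is NP-hard, already for matrices (§6).
3. For matrices, separate organization of the rows and columns reaches this limit. In order three and higher, the Gram matrices of the slices no longer suffice, and coupling raises the exponent from α/d to α/2 (§3, §4).

Algorithm 1 differs from the iteration of [5], whose convergence we have not addressed, and we have not tried to make its running time practical. For d ≥ 3, Theorem 1 also needs hidden Sobolev or Hölder smoothness. If only the hidden ℓ₁ entropy is bounded, our results place the best computable entropy exponent between 4/3 and 2d/(d+1), and we leave its value open.
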